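# Bounding Training Data Reconstruction with a Single Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Karrer, Chaudhuri and van der Maaten (2022) showed that Rényi differential privacy forces a lower bound on the mean squared error of training data reconstruction. Their proof develops the Hammersley–Chapman–Robbins bound and then optimizes over perturbations of the target sample. We prove the same bound, for biased and unbiased attacks, by estimating one covariance. The argument needs no auxiliary theorem and no choice of perturbation. It also covers data spaces, such as Euclidean balls, on which the original optimization does not reach the stated bound. The same covariance lets us raise the constant from $1/4$ to the optimal $2/5$, and a conditional Cauchy–Schwarz inequality gives a short proof of their subsampling theorem for Fisher information.

## 1. Introduction

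A privacy parameter is easier to interpret once we know which attacks it rules out. The main theorem of Guo et al. (2022, Theorem 1) provides such an interpretation for *data reconstruction attacks*. Against a $(2,\epsilon)$-Rényi differentially private learner, any attack whose mean tracks the target sample has variance at least of order $1/(e^\epsilon-1)$, whatever the target is.

Their proof compares the target $\mathbf z$ with a perturbed sample $\mathbf z+\Delta\mathbf e_i$. It establishes the Hammersley–Chapman–Robbins bound (HCRB), applies it to this pair, and takes $|\Delta|$ as large as the data space permits. The outcome therefore depends on where the target lies in the data space.

In this note, we remove the need to perturb the target. Privacy makes *every* candidate sample's output distribution a low-variance reweighting of the target's. The change in the attack's mean between any two candidates is then a covariance under the target's distribution, and Cauchy–Schwarz finishes the proof.

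Furthermore, we determine the best constant in the theorem, and we replace the longest proof in Guo et al., that of their subsampling theorem, with a short probabilistic argument. The proof of the main theorem uses neither addition.

## 2. Background

**Rényi differential privacy.** The Rényi divergence of order two is
$$D_2(P\,\|\,Q)=\log \mathbb E_Q\big[(dP/dQ)^2\big],$$
and is infinite unless $P\ll Q$. A learner $\mathcal A$ is $(2,\epsilon)$-RDP (Mironov, 2017) if $D_2(\mathcal A(\mathcal D)\,\|\,\mathcal A(\mathcal D'))\le\epsilon$ whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one sample.

**Variance bounds.** Correlating an estimator with likelihood ratios is a classical technique. One ratio gives the HCRB (Hammersley, 1950; Chapman & Robbins, 1951). Barankin (1949) used linear combinations of ratios, and Kiefer (1952) used the difference of two mixtures. Derumigny & Schmidt-Hieber (2023) give a modern matrix form. Our covariance is Kiefer's with two point masses, so that idea is not new. Our contribution is its use in this theorem, together with the sharp estimate of the resulting denominator under RDP. None of these results is assumed below.

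**Reconstruction bounds.** Other work bounds the minimax reconstruction error (Mukherjee & Lokam, 2023) or the attack's performance under a prior (Balle et al., 2022; Bourne & Allison, 2026). Those statements differ from a bias–variance bound at each fixed target. Closer in method, Nikolov & Tang (2023) use the HCRB to bound the variance of unbiased private mean estimators through the width of the domain. The proof of Guo et al. is the only earlier proof of their theorem that we know, and it is our point of comparison.

## 3. Formalizing the Reconstruction Problem

**Threat model.** We use the game of Guo et al. The adversary knows a dataset $\mathcal D$, observes $h\leftarrow\mathcal A(\mathcal D\cup\{\mathbf z\})$, and returns an estimate $\hat{\mathbf z}(h)\in\mathbb R^d$ of the target $\mathbf z\in\mathcal Z\subseteq\mathbb R^d$. Any random coins of the attack may be included in $h$.

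For $\mathbf u\in\mathcal Z$, let $P_{\mathbf u}$ be the law of $h$ when the target is $\mathbf u$, and let $\mu(\mathbf u)=\mathbb E_{P_{\mathbf u}}[\hat{\mathbf z}]$. The attack is *unbiased* if $\mu(\mathbf u)=\mathbf u$ on $\mathcal Z$. Unmarked expectations, covariances and standard deviations ($\operatorname{sd}$) are taken under $P_{\mathbf z}$.

**Diameter and sensitivity.** Call $\mathbf u,\mathbf v\in\mathcal Z$ an *$i$-pair* if they agree outside coordinate $i$, and set
$$\operatorname{diam}_i(\mathcal Z)=\sup_{i\text{-pairs}}|\mathbf u_i-\mathbf v_i|,\qquad \gamma_i=\inf_{\mathbf u\in\mathcal Z}\left|\frac{\partial\mu(\mathbf u)_i}{\partial \mathbf u_i}\right|.$$
As in the original proof, $\gamma_i$ enters through the mean value theorem. For biased attacks we therefore make explicit that the segment joining each $i$-pair lies in $\mathcal Z$, as it does for convex $\mathcal Z$, and that $\mu(\cdot)_i$ is differentiable along it. The statement is false without some such condition (Observation 3). For unbiased attacks, $\mathcal Z$ is arbitrary. Throughout, $\epsilon>0$ and $0\cdot\infty=0$.

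## 4. Error Bound From a Covariance

The key step is to write the change in the attack's mean as
$$\mu(\mathbf u)_i-\mu(\mathbf v)_i=\operatorname{Cov}(\hat{\mathbf z}_i,\,L_{\mathbf u}-L_{\mathbf v}),\qquad L_{\mathbf u}:=\frac{dP_{\mathbf u}}{dP_{\mathbf z}}.$$
RDP bounds the variance of both likelihood ratios, wherever $\mathbf u$ and $\mathbf v$ lie. This gives the following theorem, proved in Appendix A.

**Theorem 1** (Guo et al., 2022, Theorem 1). *In the setting of Section 3, suppose that $\mathcal A$ is $(2,\epsilon)$-RDP. At every target $\mathbf z\in\mathcal Z$,*
$$\mathbb E\big[\|\hat{\mathbf z}-\mathbf z\|_2^2/d\big]\ \ge\ \frac{\sum_{i=1}^d\gamma_i^2\operatorname{diam}_i(\mathcal Z)^2}{4d\,(e^\epsilon-1)}+\frac{\|\mu(\mathbf z)-\mathbf z\|_2^2}{d}.$$
*For an unbiased attack, this holds with every $\gamma_i=1$ and the last term equal to zero.*

**Observations.**

1. *The step we remove is the one that restricts the original proof.* That proof needs $\mathbf z+\Delta\mathbf e_i\in\mathcal Z$ with $|\Delta|$ approaching at least $\operatorname{diam}_i(\mathcal Z)/2$. A box always allows this. In the unit ball at $\mathbf z=(1,\dots,1)/\sqrt d$, however, $|\Delta|\le2/\sqrt d$ while $\operatorname{diam}_i(\mathcal Z)=2$. For $d>4$, the original argument then gives only a $4/d$ fraction of the stated variance term. Ours gives all of it.

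2. *No generality is lost.* The output space is arbitrary, and no everywhere-positive density is required. The choice $\mathbf v=\mathbf z$ has $L_{\mathbf v}=1$ and recovers the HCRB estimate of the original proof on any $\mathcal Z$.

3. *Biased attacks need a condition on the data space.* Let $\mathcal Z=[0,1]\cup[2,3]$, with $f(x)=x$ on the first interval and $f(x)=x-2$ on the second. Releasing the sum of $f$ over the training set plus $\mathcal N(0,1)$ noise is $(2,1)$-RDP, since $D_2(\mathcal N(a,1)\,\|\,\mathcal N(b,1))=(a-b)^2$. The attack that subtracts the known terms has $\mu=f$ and $\gamma_1=1$. Its MSE at $z=0$ is $1$, whereas the formula would require $9/(4(e-1))>1.3$.

**Tightness.** Theorem 1 uses only the closeness of $P_{\mathbf u}$ and $P_{\mathbf v}$ to $P_{\mathbf z}$. Using their closeness to each other as well gives the best constant.

**Theorem 2.** *Theorem 1 remains true with its factor $1/4$ replaced by $2/5$. No larger factor is valid for all $\epsilon>0$, even for unbiased attacks on $\mathcal Z=[-1,1]$.*

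## 5. Subsampling Bound From a Conditional Expectation

Guo et al. also bound reconstruction error through Fisher information. To apply that bound to private SGD, they prove that subsampling reduces Fisher information.

**A single gradient step.** Fix the current model parameters. Draw a batch $\mathcal B$ uniformly among the $B$-subsets of the $n$ training samples, and put $q=B/n$. Given $\mathcal B$, the noisy gradient $\mathbf g$ has a positive density $p_{\mathcal B}(\mathbf g\mid\zeta)$. This density is differentiable in the value $\zeta$ of the target, and does not depend on $\zeta$ if the batch omits the target.

The Fisher information matrix of a density $p$ is the second moment matrix of its score $\nabla_\zeta\log p$ at $\zeta=\mathbf z$. We denote it by $\mathcal I(\mathbf z\mid\mathcal B)$ for $p_{\mathcal B}$, assumed finite, and by $\mathcal I(\mathbf z)$ for the mixture $\mathbb E_{\mathcal B}[p_{\mathcal B}]$.

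**Theorem 3** (Guo et al., 2022, Theorem 4). *The inequality*
$$\mathcal I(\mathbf z)\preceq\kappa\,\mathbb E_{\mathcal B}[\mathcal I(\mathbf z\mid\mathcal B)]$$
*holds with $\kappa=1$. If the mechanism applied to the batch is $\epsilon$-DP, it holds with $\kappa=q/(q+(1-q)e^{-\epsilon})$.*

The original proof treats the two cases separately, using a recursive convexity argument and a count over batches. In Appendix A, both follow from one fact: $\kappa$ can be any upper bound on the posterior probability that the target was in the batch.

## 6. Discussion

We derived the RDP reconstruction bound from one covariance. This removes the auxiliary theorem and the maximization over perturbations, and with them any dependence on the target's position in the data space.

**Limitations.**

1. The original proof of Theorem 1 is already short, so the saving in length is modest. Both proofs rest on Cauchy–Schwarz, and our key inequality can also be obtained from two applications of the general HCRB and the triangle inequality. The saving is larger for Theorem 3.

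2. Theorem 2 gives the best constant that is uniform in $\epsilon$. We do not determine the best constant at each fixed $\epsilon$.

3. The variance term says little about attacks with small $\gamma_i$. Mukherjee & Lokam (2023) object that for small $\epsilon$ the unbiased bound exceeds the trivial upper bound on error in a bounded domain. The theorem remains true there, but it shows that an unbiased attack must output points outside $\mathcal Z$.

## Appendix A. Proofs

### Theorem 1: the reconstruction bound

*Proof.* We may assume that the MSE is finite. Each $L_{\mathbf u}=dP_{\mathbf u}/dP_{\mathbf z}$ has mean $1$ and, by RDP, variance at most $e^\epsilon-1$. Also $\mu(\mathbf u)_i=\mathbb E[\hat{\mathbf z}_iL_{\mathbf u}]$. Hence for every $i$-pair,
$$\gamma_i|\mathbf u_i-\mathbf v_i|\ \le\ |\mu(\mathbf u)_i-\mu(\mathbf v)_i|\ =\ |\operatorname{Cov}(\hat{\mathbf z}_i,L_{\mathbf u}-L_{\mathbf v})|\ \le\ 2\sqrt{e^\epsilon-1}\,\operatorname{sd}(\hat{\mathbf z}_i),\tag{1}$$
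by the mean value theorem on the left and Cauchy–Schwarz on the right. Thus
$$\operatorname{Var}(\hat{\mathbf z}_i)\ge\frac{\gamma_i^2\operatorname{diam}_i(\mathcal Z)^2}{4(e^\epsilon-1)}.$$
Substitute this into $\mathbb E\|\hat{\mathbf z}-\mathbf z\|_2^2=\sum_i\operatorname{Var}(\hat{\mathbf z}_i)+\|\mu(\mathbf z)-\mathbf z\|_2^2$ and divide by $d$. For an unbiased attack, the first step of (1) is an equality with $\gamma_i=1$ on any $\mathcal Z$. ∎

### Theorem 2: the optimal constant

*Proof.* Write $a=L_{\mathbf u}$, $b=L_{\mathbf v}$ and $\eta=e^\epsilon-1$. For the improved bound it suffices to show $\mathbb E(a-b)^2\le\frac52\eta$, because Cauchy–Schwarz then gives (1) with $\sqrt{5/2}$ in place of $2$.

RDP makes the output laws mutually absolutely continuous, so $a,b>0$ almost surely. Expanding, and then applying AM–GM twice, gives
$$-(a-1)(b-1)=(\sqrt a-\sqrt b)^2-(\sqrt{ab}-1)^2\le\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}\le\frac{(a-b)^2}{4\sqrt{ab}}\le\frac{(a-b)^2}{8}\Big(\frac1a+\frac1b\Big).$$
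Therefore
$$(a-b)^2\le(a-1)^2+(b-1)^2+\frac{(a-b)^2}{4a}+\frac{(a-b)^2}{4b}.$$
The first two terms each have mean at most $\eta$. The last two each have mean at most $\eta/4$, since $\mathbb E[(a-b)^2/b]=e^{D_2(P_{\mathbf u}\|P_{\mathbf v})}-1$, and likewise with $\mathbf u,\mathbf v$ exchanged. The total is at most $\frac52\eta$.

For optimality, take a small $t>0$ and define three distributions on $\{1,2,3,4\}$:
$$\begin{aligned}
Q_0&=\big(m_0/2,\ m_0/2,\ t^6/3,\ t^6/3\big),\\
Q_+&=\big(m(1+t)/2,\ m(1-t)/2,\ t^4,\ t^5\big),\\
Q_-&=\big(m(1-t)/2,\ m(1+t)/2,\ t^5,\ t^4\big),
\end{aligned}$$
where $m_0=1-2t^6/3$ and $m=1-t^4-t^5$. Put
$$\chi^2(P\|Q)=\sum_k\frac{(P(k)-Q(k))^2}{Q(k)}=e^{D_2(P\|Q)}-1,\qquad V=\sum_k\frac{(Q_+(k)-Q_-(k))^2}{Q_0(k)}.$$
Up to errors of $O(t^3)$, these sums are as follows.

| Quantity | Outcomes 1, 2 | Outcomes 3, 4 | Total |
|---|---|---|---|
| $\chi^2(Q_\pm\Vert Q_0)$ | $t^2$ | $3t^2$ | $4t^2$ |
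| $\chi^2(Q_0\Vert Q_\pm)$ | $t^2$ | $0$ | $t^2$ |
| $\chi^2(Q_\pm\Vert Q_\mp)$ | $4t^2$ | $0$ | $4t^2$ |
| $V$ | $4t^2$ | $6t^2$ | $10t^2$ |

Let $\epsilon$ be the largest $D_2$ between two of the three distributions, so that $e^\epsilon-1=4t^2+O(t^3)$. On a single training sample $u\in[-1,1]$, let the learner output a draw from
$$P_u=(1-|u|)\,Q_0+|u|\,Q_{\operatorname{sign}u}.$$
Joint convexity of $(x,y)\mapsto x^2/y$ shows that this learner is $(2,\epsilon)$-RDP. Consider the attack
$$\hat z(k)=\frac{2\,(Q_+(k)-Q_-(k))}{V\,Q_0(k)}.$$
Its mean under $Q_0$ is $0$, and its mean under $Q_+$ exceeds its mean under $Q_-$ by $2$. Swapping $1\leftrightarrow2$ and $3\leftrightarrow4$ negates $\hat z$ and exchanges $Q_+$ with $Q_-$, so those two means are $+1$ and $-1$. The attack is therefore unbiased on $[-1,1]$.

At $z=0$ its MSE is $4/V=\operatorname{diam}_1(\mathcal Z)^2/V$. Any valid factor is thus at most $(e^\epsilon-1)/V$, which tends to $2/5$ as $t\to0$. ∎

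### Theorem 3: subsampling

The proof uses two standard devices, both derived below. One expresses a marginal score as a conditional expectation (see, e.g., Barnes et al., 2019). The other couples batches with and without the target (see, e.g., Balle et al., 2018).

*Proof.* Expectations here are over $(\mathcal B,\mathbf g)$ at $\zeta=\mathbf z$. Fix $\mathbf w\in\mathbb R^d$ and let $s=\mathbf w^\top\nabla_\zeta\log p_{\mathcal B}(\mathbf g\mid\zeta)|_{\zeta=\mathbf z}$. Let $A$ be the event that the batch contains the target, so that $s=s\mathbf 1_A$. The score of the mixture in direction $\mathbf w$ is
$$\frac{\sum_{\mathcal B}\mathbf w^\top\nabla_\zeta p_{\mathcal B}}{\sum_{\mathcal B}p_{\mathcal B}}=\mathbb E[s\mid\mathbf g].$$
Whenever $\mathbb P(A\mid\mathbf g)\le\kappa$ almost surely, conditional Cauchy–Schwarz gives
$$\mathbf w^\top\mathcal I(\mathbf z)\mathbf w=\mathbb E\big[\mathbb E[s\mathbf 1_A\mid\mathbf g]^2\big]\le\mathbb E\big[\mathbb P(A\mid\mathbf g)\,\mathbb E[s^2\mid\mathbf g]\big]\le\kappa\,\mathbf w^\top\mathbb E_{\mathcal B}[\mathcal I(\mathbf z\mid\mathcal B)]\mathbf w.$$
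Taking $\kappa=1$ proves the first claim.

For the second claim we may assume $q<1$. Let $p_{\rm in}$ and $p_{\rm out}$ be the densities of $\mathbf g$ given $A$ and given its complement. Take a uniform batch that omits the target, and replace a uniformly chosen member by the target. By symmetry, the result is uniform among batches that contain the target. The two batches differ in one sample, so averaging the $\epsilon$-DP inequality gives $p_{\rm out}\ge e^{-\epsilon}p_{\rm in}$ almost everywhere. By Bayes' rule,
$$\mathbb P(A\mid\mathbf g)=\frac{q\,p_{\rm in}}{q\,p_{\rm in}+(1-q)\,p_{\rm out}}\le\frac{q}{q+(1-q)e^{-\epsilon}}.$$
This is the required value of $\kappa$. ∎
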